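# Secondary Defense of AC Microgrids Against Unbounded Attacks: A Short Proof for First-Order Adaptation and a Counterexample for Higher Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Rajabinezhad and Zuo state that a distributed controller with an adaptive law of order $\gamma$ keeps the containment errors of an AC microgrid uniformly ultimately bounded under every input attack with bounded $\gamma$th derivative. They also state that the adaptation gains can make the ultimate bound arbitrarily small. We examine this theorem in the model used in their proof: integrator setpoint dynamics, constant references, and a fixed digraph in which every inverter is reachable from a leader. For $\gamma=1$ we prove it in full with one piecewise-linear Lyapunov function. For every $\gamma\ge2$ it is false, so it cannot be proved at its stated strength. One explicit attack on a single inverter makes the error unbounded for all gains, whenever the adaptive parameters start positive with nonnegative derivatives. A time-weighted first-order law, identical to the original when $\gamma=1$, restores both conclusions for every $\gamma$ by the same proof. Its ultimate bound is $O(1/\beta)$ as the smallest adaptation gain $\beta$ grows, and this order is optimal.

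**Index Terms.** Adaptive control, containment, counterexample, microgrids, unbounded attacks.

## I. Introduction

In an islanded AC microgrid, droop control shares the load among inverters at the price of frequency and voltage offsets. Distributed secondary control corrects these offsets by exchanging data between neighbors. An attacker who reaches the secondary input channels can inject false signals that grow with time. Resilient control seeks to keep the resulting errors small without locating the attacker.

Unbounded attacks with bounded first derivative were studied in [2], [3]. Ref. [1] assumes only that the $\gamma$th derivative is bounded, and generates a compensating gain by integrating the absolute local error $\gamma$ times. Its Theorems 1 and 2 assert that the frequency and voltage errors are uniformly ultimately bounded (UUB), with ultimate bounds that can be made arbitrarily small. Ref. [4] applies a similar argument to a different controller and exponentially growing attacks. Ref. [5] gives a nonsmooth Lyapunov analysis of adaptive containment on digraphs, for another controller and bounded exogenous injections.

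The argument in [1] has two gaps. First, it differentiates a quadratic form as though the graph matrix were symmetric. Second, it infers from a lower bound on the local error that the adaptive parameter exceeds the attack from some time on. That inference needs the lower bound to persist, whereas the error may become small and large again infinitely often. Our contributions, all within the constant-reference model of Section III, are as follows.

- We prove the theorems of [1] for $\gamma=1$, on directed graphs and for all positive gains. The proof checks two scalar cases. It needs no symmetry, no matrix Lyapunov inequality, no external stability theorem, and no eventual domination of the attack.

- We disprove them for every $\gamma\ge2$. The counterexample works on every admissible graph, for all gains, and with an arbitrarily small bound on the $\gamma$th derivative of the attack.

- We recover both conclusions for the whole attack class of [1] by changing the adaptive law. For $\gamma\ge2$ this is a theorem about a modified controller.

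The controller structure is that of [1]. Maximum-type Lyapunov functions are standard in consensus theory [6], [7], and the weights in Lemma 1 come from the theory of M-matrices [8]. Weighting an adaptive law by a known growth envelope is also a familiar device, used for example in [5]. The step added here is to place the uncompensated part of the attack inside the maximum, together with a signed cross term.

Section II fixes notation, Section III recalls the model, and Section IV states the problem. Section V proves the positive results. Section VI contains the counterexample and two further analytical case studies, and Section VII concludes.

## II. Preliminaries on Graph Theory and Notations

The inverters are indexed by $\mathscr F=\{1,\dots,N\}$ and the leaders by $\mathscr L=\{N+1,N+2\}$. The communication digraph is fixed. The edge from inverter $j$ to inverter $i$ has weight $a_{ij}\ge0$, with $a_{ii}=0$, and $\mathcal L$ is the associated Laplacian. The edge from leader $k$ to inverter $i$ has weight $g_{ik}\ge0$, and $g_i=\sum_k g_{ik}$.

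The all-ones vector is $\mathbf 1$, and vector inequalities are entrywise. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the maximum norm, and $|J|$ for the length of an interval $J$.

Locally Lipschitz functions of time are absolutely continuous on compact intervals, and inequalities for their derivatives are meant almost everywhere. To differentiate a maximum we use the following fact. If $E\ge F$ near $t$, $E(t)=F(t)$, and both are differentiable at $t$, then $\dot E(t)=\dot F(t)$.

## III. Conventional Cooperative Secondary Control of AC Microgrids

The droop relations of inverter $i$ are
$$\omega_i=\omega_{n_i}-m_{P_i}P_i,\qquad v_{odi}=V_{n_i}-n_{Q_i}Q_i .$$
Here $P_i,Q_i$ are the active and reactive powers, $m_{P_i},n_{Q_i}$ are droop coefficients, and $\omega_{n_i},V_{n_i}$ are the setpoints supplied by the secondary layer. The two secondary loops have the same form, so we describe the frequency loop and omit the subscript $f$ used in [1].

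The setpoint obeys $\dot\omega_{n_i}=u_i$. The conventional input is $u_i=\zeta_i$, where
$$\zeta_i=c_i\Big(\sum_{j\in\mathscr F}a_{ij}(\omega_{n_j}-\omega_{n_i})+\sum_{k\in\mathscr L}g_{ik}(r_{ik}-\omega_{n_i})\Big),\tag{1}$$
$c_i>0$, and $r_{ik}=\omega_k+m_{P_i}P_i$ is the shifted reference of leader $k$. The proof in [1] treats these references as constants when it differentiates (1). We adopt the same model throughout.

Put $M=\operatorname{diag}(c_i)\big(\mathcal L+\operatorname{diag}(g_i)\big)$ and $p_i=c_i\sum_k g_{ik}r_{ik}$. The containment error of [1] and the local errors are then
$$e=\omega_n-M^{-1}p,\qquad \zeta=-Me.\tag{2}$$
The inverse exists under the following assumption, which is implied by Assumption 1 of [1].

**Assumption 1:** Every inverter can be reached from at least one leader along a directed path.

**Lemma 1:** Under Assumption 1, $M$ is invertible, $q=M^{-1}\mathbf 1$ has positive entries, and $\mu=\max_i M_{ii}q_i\ge1$. Put $x_i=e_i/q_i$. If $\|x\|_\infty\le E$ and $\sigma\in\{-1,1\}$, then
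$$-\sigma\zeta_i\ge E-\mu(E-\sigma x_i).\tag{3}$$

**Proof:** Suppose that $Mw\ge0$ and that the smallest entry $w_i$ of $w$ is negative. Every term of
$$(Mw)_i=c_i\Big(g_iw_i+\sum_j a_{ij}(w_i-w_j)\Big)$$
is nonpositive, hence zero. Thus $g_i=0$, and every in-neighbor of $i$ also attains the minimum. Following a path back to a leader gives a contradiction.

So $Mw\ge0$ implies $w\ge0$. Applied to $\pm w$ with $Mw=0$, this shows that $M$ is invertible. It also gives $q\ge0$. The off-diagonal entries of $M$ are nonpositive, so $M_{ii}q_i\ge1$.

Finally, $w=Eq-\sigma e$ is nonnegative, and therefore
$$E+\sigma\zeta_i=(Mw)_i\le M_{ii}w_i\le\mu(E-\sigma x_i).\qquad\blacksquare$$

We write $\underline q=\min_i q_i$ and $\bar q=\max_i q_i$.

## IV. Problem Formulation

An attack $\Delta_i$ on the input channel changes the dynamics to
$$\dot e_i=\dot\omega_{n_i}=u_i+\Delta_i,\qquad t\ge0.\tag{4}$$

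**Assumption 2:** For an integer $\gamma\ge1$ and constants $\kappa_i>0$, each $\Delta_i$ is of class $C^\gamma$ and satisfies $|\Delta_i^{(\gamma)}|\le\kappa_i$.

Let $K$ be the largest of the numbers $\kappa_i$ and $|\Delta_i^{(l)}(0)|$, for $i\in\mathscr F$ and $1\le l<\gamma$. For $\gamma=1$ this is $\max_i\kappa_i$. Taylor's formula gives
$$|\dot\Delta_i(t)|\le K\sum_{l=0}^{\gamma-1}\frac{t^l}{l!}\le K(1+t)^{\gamma-1}.\tag{5}$$

**Definition 1 ([1], [9]):** The signal $e$ is UUB with ultimate bound $b$ if there is $c>0$ with the following property, where $b$ and $c$ do not depend on $t_0\ge0$. For each $a\in(0,c)$ there is $t_1\ge0$, also independent of $t_0$, such that $\|e(t_0)\|\le a$ implies $\|e(t)\|\le b$ for all $t\ge t_0+t_1$.

**Definition 2 (Attack-resilient Defense Problem):** Find local inputs $u_i$ that make $e$ UUB under every attack satisfying Assumption 2.

## V. Fully Distributed Attack-resilient Defense Strategies Design

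The input proposed in [1] is
$$u_i=\zeta_i+\Lambda_i,\qquad \Lambda_i=\frac{\zeta_i\chi_i}{|\zeta_i|+\eta_i},\tag{6}$$
where $\eta_i(t)$ is continuous, positive and exponentially decaying. Its adaptive law is
$$\chi_i^{(\gamma)}=\beta_i|\zeta_i|,\tag{7}$$
with $\beta_i>0$ and positive initial values. We take this to mean $\chi_i(0)>0$ and $\chi_i^{(l)}(0)\ge0$ for $1\le l<\gamma$, which allows both zero and positive initial derivatives. We also consider the law
$$\dot\chi_i=\beta_i(1+t)^{\gamma-1}|\zeta_i|,\qquad \chi_i(0)>0.\tag{8}$$
**For $\gamma=1$, the laws (7) and (8) coincide.** Neither law uses the attack bounds or global information about the graph.

Under either law the closed loop is locally Lipschitz in the state. It has linear growth on bounded time intervals, because $|\Lambda_i|\le|\chi_i|$. Solutions are therefore unique and exist for all $t\ge0$. Each $\chi_i$ is positive and nondecreasing.

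Define
$$d_i=\max\{|\Delta_i|-\chi_i,\,0\},\qquad s_i=\operatorname{sgn}\Delta_i,\qquad \rho=\max_i|\Delta_i|\eta_i .$$
We call $d_i$ the *deficit* of inverter $i$. The function $\rho$ decays exponentially, since the attacks grow at most polynomially.

**Lemma 2:** Under either law, and for $\sigma\in\{-1,1\}$,
$$q_i\sigma\dot x_i\le-|\zeta_i|+d_i+\rho/|\zeta_i|\qquad\text{if }\sigma\zeta_i<0,\tag{9}$$
$$q_is_i\dot x_i\ge|\Delta_i|-\chi_i-|\zeta_i|\qquad\text{if }\Delta_i\ne0.\tag{10}$$

**Proof:** We have $q_i\dot x_i=\zeta_i+\Lambda_i+\Delta_i$. If $\sigma\zeta_i<0$, then
$$\sigma\Lambda_i+|\Delta_i|=\frac{|\zeta_i|(|\Delta_i|-\chi_i)+\eta_i|\Delta_i|}{|\zeta_i|+\eta_i}\le d_i+\frac{\rho}{|\zeta_i|},$$
which gives (9). Inequality (10) follows from $|\Lambda_i|\le\chi_i$. $\blacksquare$

**Theorem 1:** Consider the constant-reference model (1), (2), (4) under Assumptions 1 and 2, with the controller (6), (8) and any positive gains. Put
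$$\beta=\min_i\beta_i,\qquad \nu=\frac{2}{\mu\underline q\beta},\qquad \lambda=\max\{\nu,\sqrt\nu\},\qquad R=72\mu^2\bar q\lambda^2K .$$
Then, from every initial state with $\chi_i(0)>0$, the error $e$ is UUB with ultimate bound $b=\sqrt N\,\bar qR$. For $\beta\ge2/(\mu\underline q)$ this equals
$$b=\frac{144\sqrt N\,\mu\,\bar q^{\,2}}{\underline q}\cdot\frac K\beta ,$$
which tends to zero as $\beta\to\infty$. In particular, Theorem 1 of [1] holds for $\gamma=1$.

**Proof:** Let $h=(1+t)^{(\gamma-1)/2}$ and $y_i=d_i/h$. When $\gamma=1$ these are simply $h=1$ and $y_i=d_i$. Since $h\ge1$ is nondecreasing, (5) and (8) give
$$\dot y_i\le h\,(K-\beta|\zeta_i|)\qquad\text{wherever }y_i>0.\tag{11}$$

Take the Lyapunov function
$$E=\max_{i\in\mathscr F}\ \max\Big\{\,|x_i|+\lambda y_i,\ \ 3\mu\lambda y_i-\tfrac12s_ix_i\,\Big\}.\tag{12}$$
Near a zero of $\Delta_i$ we have $y_i=0$, because $\chi_i>0$, so the second entry is redundant there. Elsewhere $s_i$ is locally constant. Hence $E$ is locally Lipschitz in $t$. Directly from (12),
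$$|x_i|\le E,\qquad \mu\lambda y_i\le E/2\qquad\text{for all }i.\tag{13}$$

Fix a time at which $E$ and all $y_i$ are differentiable and
$$E\ge\max\{R,\sqrt{8\rho}\}.\tag{14}$$
We bound $\dot E$ according to which entry attains the maximum.

*Case 1: $E=|x_i|+\lambda y_i$.* By (13), $x_i\ne0$. Let $\sigma=\operatorname{sgn}x_i$. Then (3) and (13) give
$$-\sigma\zeta_i\ge E-\mu\lambda y_i\ge E/2 .$$
By (9),
$$\dot E\le\frac1{q_i}\Big(-\frac E2+\frac{2\rho}E\Big)+\Big(\frac{hy_i}{q_i}+\lambda\dot y_i\Big).$$
The first term is at most $-E/(4\bar q)$, by (14). If $y_i=0$, the second term vanishes, since $y_i$ is then at a minimum. If $y_i>0$, then (11) and (13) bound the second term by
$$h\Big(\frac{E}{2\mu\lambda\underline q}+\lambda K-\frac{\lambda\beta E}2\Big)\le h\lambda\Big(K-\frac{\beta E}4\Big)\le0 .$$
Here we used $\lambda^2\ge\nu$ and then $E\ge R\ge4K/\beta$. Thus $\dot E\le-E/(4\bar q)$.

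*Case 2: $E=3\mu\lambda y_i-\frac12s_ix_i$.* Since $|x_i|\le E$, we have $y_i\ge E/(6\mu\lambda)>0$. By (10) and (11),
$$\dot E\le3\mu\lambda h\,(K-\beta|\zeta_i|)-\frac{hy_i-|\zeta_i|}{2q_i}.$$
The total coefficient of $|\zeta_i|$ is negative, because $\lambda\ge\nu$ and $h\ge1$. Dropping that term and using $E\ge R$ gives
$$\dot E\le h\Big(3\mu\lambda K-\frac{E}{12\mu\lambda\bar q}\Big)\le-\frac{E}{24\mu\lambda\bar q}.$$

So (14) implies $\dot E\le-\alpha E$ for a constant $\alpha>0$. Decrease $\alpha$ if necessary so that $\sqrt{8\rho(t)}\le\rho_0\exp(-\alpha t)$ for some constant $\rho_0$. Then, for all $t\ge t_0\ge0$,
$$E(t)\le\psi(t):=\max\big\{R,\ (E(t_0)+\rho_0)\exp(-\alpha(t-t_0))\big\}.\tag{15}$$
Indeed, $E(t_0)\le\psi(t_0)$, and wherever $E>\psi$, condition (14) holds and $\dot E\le-\alpha E<-\alpha\psi\le\dot\psi$.

Taking $t_0=0$ in (15) gives a time $T$ after which $E\le R$, and hence $\|e\|\le\sqrt N\,\bar qR$. Since $y_i(0)\le|\Delta_i(0)|$, one $T$ serves for all $e(0)$ in a given bounded set and all positive $\chi_i(0)$. Definition 1 holds with $t_1=T$ and any $c$. $\blacksquare$

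**Theorem 2:** Under the same hypotheses on the voltage loop, the conclusions of Theorem 1 hold for the voltage containment error. In particular, Theorem 2 of [1] holds for $\gamma=1$.

**Proof:** Replace $\omega_{n_i}$ by $V_{n_i}$ and $r_{ik}$ by $v_k+n_{Q_i}Q_i$, where $v_k$ is the voltage reference of leader $k$. With the gains and attacks of the voltage loop, the closed-loop equations are the same. $\blacksquare$

**Remark 1:** If the references vary differentiably, (4) holds for $\dot e$ with $\Delta-M^{-1}\dot p$ in place of $\Delta$. Theorems 1 and 2 remain valid whenever this combined signal satisfies Assumption 2.

## VI. Validation and Results

The three case studies below are analytical. They use the model of Sections III and IV under Assumption 1, and apply to either loop.

We need one more consequence of the lemmas. Let $U=\|x\|_\infty$, and let $i$ be an index with $|x_i|=U$. If $U>0$, then (3) with $E=U$ gives $-\operatorname{sgn}(x_i)\zeta_i\ge U$. Hence (9) yields
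$$U\dot U\le-\frac{U^2}{\bar q}+\frac{Ud_i+\rho}{\underline q}.\tag{16}$$
This inequality is trivial where $U=0$.

### A. Case Study I: Failure of the Original Law for Every $\gamma\ge2$

The attack below has amplitude of order $t^\gamma$, but only $O(\ln t)$ peaks up to time $t$. If the error were bounded, each peak would produce only a bounded total deficit. That is too little to make (7) keep pace with the amplitude.

**Theorem 3:** Let $\gamma\ge2$ and $\varepsilon>0$. Set $\Delta_i=0$ for $i\ne1$, and
$$\Delta_1(t)=\varepsilon(1+t)^\gamma\cos\theta(t),\qquad \theta(t)=5\gamma\ln(1+t).\tag{17}$$
This attack satisfies Assumption 2 with $\kappa_i=\varepsilon(6\gamma)^\gamma$. Under the controller (6), (7), with any positive gains, any $e(0)$, and any initial values $\chi_i(0)>0$ and $\chi_i^{(l)}(0)\ge0$ for $1\le l<\gamma$,
$$\sup_{t\ge0}\|e(t)\|=\infty .$$
Hence Theorems 1 and 2 of [1] are false for every $\gamma\ge2$.

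**Proof:** Write $\Delta_1=\varepsilon\operatorname{Re}\,(1+t)^{\gamma+5\gamma\mathrm j}$, where $\mathrm j^2=-1$. Differentiating gives
$$|\Delta_1^{(\gamma)}|\le\varepsilon\prod_{l=1}^\gamma|l+5\gamma\mathrm j|\le\varepsilon(6\gamma)^\gamma$$
and
$$\ddot\Delta_1=-\varepsilon(1+t)^{\gamma-2}\big[(24\gamma^2+\gamma)\cos\theta+(10\gamma^2-5\gamma)\sin\theta\big].\tag{18}$$
By (7) and the initial conditions, all derivatives of $\chi_1$ up to order $\gamma$ are nonnegative. Since $\gamma\ge2$, the function $\chi_1$ is nondecreasing and convex.

Suppose that $e$ is bounded. Then so are $x$ and $\zeta$. Put $\varphi=|\Delta_1|-\chi_1$. Integrating (10) gives a constant $B$ such that
$$\int_J\varphi\,dt\le B(1+|J|)\tag{19}$$
for every bounded interval $J$ on which $\Delta_1$ has no zero.

*Step 1: $\chi_1$ grows at least like $t^\gamma$.* Define $\tau_n$ by $\theta(\tau_n)=n\pi$. As $n\to\infty$, we have $|\Delta_1|=(1+o(1))\,\varepsilon(1+\tau_n)^\gamma$ uniformly on $[\tau_n-1,\tau_n]$. Applying (19) to this interval and using monotonicity of $\chi_1$ gives
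$$\chi_1(\tau_n)\ge(1-o(1))\,\varepsilon(1+\tau_n)^\gamma .$$
Moreover, $(1+\tau_n)^\gamma/(1+\tau_{n+1})^\gamma=\exp(-\pi/5)>1/2$. By monotonicity again,
$$\chi_1(t)\ge\tfrac12\,\varepsilon(1+t)^\gamma\qquad\text{for all large }t.\tag{20}$$

*Step 2: Each peak produces a bounded total deficit.* By (20), for large $t$ the deficit $d_1$ vanishes outside the intervals
$$J_n=\{t:\ |\theta(t)-n\pi|\le\pi/3\}.$$
On $J_n$ we have $|\cos\theta|\ge1/2$. Thus (18) and the convexity of $\chi_1$ give
$$\ddot\varphi\le-\varepsilon(1+t)^{\gamma-2}(12\gamma^2-10\gamma^2)\le-\varepsilon .$$
The set $\{t\in J_n:\varphi(t)>0\}$ is therefore empty or an interval. In the second case let $t'<t''$ be its endpoints and $\ell=t''-t'$ its length. The function $\varphi(t)-\frac\varepsilon2(t-t')(t''-t)$ is concave and nonnegative at both endpoints, so it is nonnegative between them. Together with (19), this yields
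$$\frac{\varepsilon\ell^3}{12}\le\int_{J_n}d_1\,dt\le B(1+\ell).$$
So $\ell$ is bounded independently of $n$, and then so is $\int_{J_n}d_1\,dt$. Only $O(\ln t)$ of the intervals $J_n$ meet $[0,t]$. Hence
$$\int_0^t d_1=O(\ln t).\tag{21}$$

*Step 3: $\chi_1$ grows more slowly than $t^\gamma$.* We have $d_i=0$ for $i\ne1$, $U$ is bounded, and $\rho$ is integrable. Integrating (16) and using (21) gives $\int_0^tU^2=O(\ln t)$. By (2), $|\zeta_1|$ is at most a constant multiple of $U$. The Cauchy–Schwarz inequality now gives
$$\chi_1^{(\gamma-1)}(t)=\chi_1^{(\gamma-1)}(0)+\beta_1\int_0^t|\zeta_1|=O\big(\sqrt{t\ln t}\big)=o(t).$$
Integrating $\gamma-1$ more times yields $\chi_1(t)=o(t^\gamma)$, which contradicts (20). $\blacksquare$

Theorem 3 does not conflict with the simulations in [1], which use different attacks over a finite horizon.

### B. Case Study II: Attacks That the Original Law Rejects

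The law (7) does succeed against attacks that grow more slowly.

**Proposition 1:** Let $\gamma\ge2$, and let the attacks be continuous with $\Delta_i(t)=o(t^{\gamma-1})$. Under (6), (7), initialized as in Section V, $e(t)\to0$.

**Proof:** Lemma 2 and (16) do not use differentiability of the attacks. If $\zeta_i\equiv0$, then $i$ never attains the maximum in $U$ while $U>0$, since such an index has $|\zeta_i|\ge U$. For every other $i$, the derivative $\chi_i^{(\gamma-1)}$ is eventually bounded below by a positive constant, so $d_i=0$ for large $t$. Thus (16) eventually reads $U\dot U\le-U^2/\bar q+\rho/\underline q$. Since $\rho\to0$, it follows that $U\to0$. $\blacksquare$

In particular, under Assumption 2, using $\gamma+2$ integrators in (7) instead of $\gamma$ gives $e\to0$. We do not claim that this convergence is uniform in the initial state.

### C. Case Study III: Optimality of the Order $1/\beta$

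**Proposition 2:** Let $\gamma\ge1$ and $\Delta_i=(1+t)^\gamma/\gamma$ for all $i$. Under (6), (8),
$$\limsup_{t\to\infty}|\zeta_i(t)|\ge1/\beta_i\qquad\text{for all }i.$$

**Proof:** Suppose that this fails for some $i$. Then
$$\frac{d}{dt}(\Delta_i-\chi_i)=(1+t)^{\gamma-1}(1-\beta_i|\zeta_i|)$$
is eventually bounded below by a positive constant. So $\Delta_i-\chi_i\to\infty$, and (10) gives $x_i\to\infty$. This contradicts Theorem 1. $\blacksquare$

Since $\zeta=-Me$, the ultimate bound in Theorem 1 cannot be improved to $o(1/\beta)$.

## VII. Conclusion

In the constant-reference model on a fixed leader-reachable digraph, the main theorem of [1] holds exactly when $\gamma=1$. In that case it follows from the Lyapunov function (12) and two scalar estimates. For $\gamma\ge2$, the attack (17) defeats the original adaptive law for every choice of gains. The time-weighted law (8) restores uniform ultimate boundedness for every $\gamma$, with an ultimate bound of optimal order $1/\beta$. These results concern the secondary-layer equations and do not cover power-flow dynamics, saturation or measurement noise.

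## References

[1] Y. Wang, M. Rajabinezhad, and S. Zuo, "Secondary defense strategies of AC microgrids against generally unbounded attacks," arXiv:2309.17253, 2023.

[2] S. Zuo, O. A. Beg, F. L. Lewis, and A. Davoudi, "Resilient networked AC microgrids under unbounded cyber attacks," *IEEE Trans. Smart Grid*, vol. 11, no. 5, pp. 3785–3794, 2020.

[3] S. Zuo *et al.*, "Adaptive resilient control of AC microgrids under unbounded actuator attacks," *Energies*, vol. 15, 2022.

[4] M. Rajabinezhad, N. Shams, A. A. Khan, O. A. Beg, and S. Zuo, "Lyapunov-based resilient secondary synchronization strategy of AC microgrids under exponentially energy-unbounded FDI attacks," arXiv:2501.00480, 2025.

[5] M. Nematollahi, K. Khorasani, and N. Meskin, "Resilient output containment under undisclosed leader dynamics and actuator attacks," arXiv:2606.27257, 2026.

[6] L. Moreau, "Stability of continuous-time distributed consensus algorithms," in *Proc. 43rd IEEE Conf. Decision and Control*, 2004.

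[7] J. Wei, A. R. F. Everts, M. K. Camlibel, and A. J. van der Schaft, "Consensus dynamics with arbitrary sign-preserving nonlinearities," arXiv:1508.02080, 2015.

[8] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*. SIAM, 1994.

[9] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.
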